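\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{sublemma}[theo]{Sublemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\bM}{\mathbb M}
\newcommand{\bA}{\mathbf A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\gd}{\mathfrak d}
\newcommand{\sC}{\mathsf C}
\newcommand{\p}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}

\title[The number of auxiliary variables in the Maximum Principle]
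{On the number of auxiliary variables\\ in the Pontryagin Maximum Principle\\ under differential constraints of higher order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cardin, Giannotti and Spiro observed that, for Mayer problems with a constraint $x^{(k)}=f(t,x,\dots,x^{(k-1)},u)$ in $\bR^n$, smoother data allow one to state the Maximum Principle with fewer auxiliary variables. We determine the exact rate of this exchange. We consider principles in which $N$ scalar variables solve smooth differential equations in normal form, possibly nonlinear and of any order. The equations depend pointwise on the derivatives of order at most $r$ of $f$, of its Jacobian in the state, and of the controlled process. Let $nk\ge2$ and fix any positive bound for the $\cC^r$ norm of the linearised constraint. Then such a principle exists if and only if $N(r+1)\ge nk-1$. When equality holds, the terminal conditions can be chosen continuous in the non-zero gradient of the cost if and only if $n=1$ or $nk\in\{2,4,8\}$. The obstruction is the non-parallelisability of the other spheres. In particular, for $n,k\ge2$, neither the $n$ variables nor the $k-1$ derivatives used by those authors can be lowered without raising the other number, while $nk-2$ derivatives allow a single variable.
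\end{abstract}
\maketitle

\section{Introduction}

In \cite{CGS2}, building on their theory of controlled Lagrangians \cite{CGS1}, Cardin, Giannotti and Spiro stated a Pontryagin Maximum Principle (PMP) for constraints of order $k$ in $\bR^n$. It has $n$ auxiliary variables, in place of the $nk$ that appear after reduction to first order. The price is $k-1$ additional derivatives of the constraint and of the control. In \cite[Remark 1.2]{CGS2} they suggest that these hypotheses are minimal or nearly so, and that regularity can in general be traded for auxiliary variables. No lower bound is proved there. In this paper we prove lower bounds and construct principles that attain them.

Fix $T>0$ and positive integers $n,k,m$, and put $d:=nk$. A \emph{problem} consists of:
\begin{itemize}[leftmargin=15pt]
\item[--] a compact set $K\subset\bR^m$, in which the measurable controls $u:[0,T]\to K$ take values;
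\item[--] an initial value for $y:=(x,\dot x,\dots,x^{(k-1)})\in\bR^d$ and a constraint
\begin{equation}\label{constraint}
x^{(k)}=f(t,y,u(t)),\qquad x\in\bR^n,
\end{equation}
which has a unique solution on $[0,T]$ for each control;
\item[--] a $\cC^1$ cost $\sC(y(T))$, to be minimised.
\end{itemize}
A \emph{process} is a problem together with a control $u_o$ and its trajectory $y_o$. For a process we set
\[
A(t)=\big(A_0(t),\dots,A_{k-1}(t)\big):=\frac{\p f}{\p y}(t,y_o(t),u_o(t)),\qquad c:=-\nabla\sC(y_o(T)),
\]
where the $A_j$ are $n\times n$ blocks. We define $\lambda=(\lambda_0,\dots,\lambda_{k-1})\in\bR^d$ and $p\in\bR^n$ by
\begin{equation}\label{adjoint}
\dot\lambda_j=-\lambda_{j-1}-A_j^\top p,\qquad p:=\lambda_{k-1},\qquad\lambda_{-1}:=0,\qquad\lambda(T)=c.
\end{equation}
Suppose that $f$ and $\p f/\p y$ are continuous. The classical PMP \cite{PBGM,BP} says that, if $u_o$ is optimal, then for almost every $t$ the function $\omega\mapsto\la p(t),f(t,y_o(t),\omega)\ra$ attains its maximum over $K$ at $u_o(t)$. Where $A$ is of class $\cC^{k-1}$, one can eliminate $\lambda_0,\dots,\lambda_{k-2}$ and obtain
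\begin{equation}\label{higher}
(-1)^kp^{(k)}=\sum_{j=0}^{k-1}(-1)^j\big(A_j^\top p\big)^{(j)}.
\end{equation}
Thus \eqref{adjoint} has $nk$ unknowns and contains no derivative of $A$, while \eqref{higher} has $n$ unknowns and contains $k-1$ derivatives. We ask which other pairs of numbers are possible.

Fix an integer $r\ge0$ and a real number $R>0$. Let $\cP(r,R)$ be the class of the processes such that:
\begin{itemize}[leftmargin=30pt]
\item[(H1)] $f$ and $\p f/\p y$ are of class $\cC^r$;
\item[(H2)] $u_o$ is piecewise $\cC^r$, with one-sided limits for all derivatives of order $\le r$;
\item[(H3)] $|A^{(\ell)}(t)|\le R$ for $0\le\ell\le r$, and $c\ne0$.
\end{itemize}
For $r=k-1$, (H1) and (H2) correspond to the hypotheses $(\alpha)$--$(\gamma)$ of \cite{CGS2}. A process satisfying them obeys the bound in (H3) for some $R$, and for $c=0$ the PMP is void.

The \emph{local data} $\gd(t)$ of a process are the time $t$, the derivatives of order $\le r$ of $y_o$ and $u_o$ at $t$, and the partial derivatives of order $\le r$ of $f$ and $\p f/\p y$ at $(t,y_o(t),u_o(t))$. Given scalar functions $z_1,\dots,z_N$ and orders $\nu_1,\dots,\nu_N\ge1$, we write
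\[
Z:=\big(z_i^{(\ell)}\big)_{1\le i\le N,\ 0\le\ell<\nu_i}\in\bR^M,\qquad M:=\nu_1+\dots+\nu_N.
\]

\begin{definition}\label{defMP}
A \emph{maximum principle for $\cP(r,R)$ with $N$ auxiliary variables} consists of orders $\nu_1,\dots,\nu_N$, two $\cC^\infty$ maps $G$ and $P$ from an open set of pairs $(Z,\gd)$ to $\bR^N$ and $\bR^n$, and two arbitrary maps $\zeta$ and $J$. For every process in $\cP(r,R)$ we require the following.
\begin{itemize}[leftmargin=25pt]
\item[(i)] There is a solution on $[0,T]$ of
\begin{equation}\label{aux}
z_i^{(\nu_i)}=G_i(Z,\gd(t)),\quad1\le i\le N,\qquad Z(T)=\zeta(c,\gd(T)),
\end{equation}
with $Z(t^-)=J(Z(t^+),\gd(t^+),\gd(t^-))$ at the discontinuities of $\gd$.
\item[(ii)] The curve $P(t):=P(Z(t),\gd(t))$ does not vanish identically on any interval.
\item[(iii)] If $u_o$ is optimal, then for almost every $t$ the function $\omega\mapsto\la P(t),f(t,y_o(t),\omega)\ra$ attains its maximum over $K$ at $u_o(t)$.
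\end{itemize}
The principle has \emph{continuous terminal conditions} if $\zeta$ is continuous in $c\in\bR^d\setminus\{0\}$. It is \emph{exact} if, for every process, $P(t)$ is a positive multiple of $p(t)$ at each $t$.
\end{definition}

The maps $G,P,\zeta,J$ are the same for all processes, and they see only local data. Otherwise one could hide the solution of \eqref{adjoint} inside $P$. Condition (ii) excludes empty statements. The equations need not be linear or variational, and their orders are unrestricted. An exact principle selects the same controls as the classical PMP.

\begin{theo}\label{main}
Let $nk\ge2$, $r\ge0$, $N\ge1$ and $0<R<\infty$.
\begin{itemize}[leftmargin=22pt]
\item[(1)] A maximum principle for $\cP(r,R)$ with $N$ auxiliary variables exists if and only if
\[
N(r+1)\ge nk-1.
\]
\item[(2)] One with continuous terminal conditions exists if and only if either $N(r+1)\ge nk$, or else $N(r+1)=nk-1$ and
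\[
n=1\qquad\text{or}\qquad nk\in\{2,4,8\}.
\]
\end{itemize}
In all cases of existence the principle can be taken exact, and in (2) with $\zeta$ smooth. If in addition $N(r+1)\ge nk$ or $n=1$, its equations can be taken linear.
\end{theo}

The derivatives of the constraint and those of the control are needed separately.

\begin{theo}\label{separate}
The conditions in Theorem \ref{main} remain necessary if (i)--(iii) are required only for the processes of $\cP(r,R)$ with $f$, $\sC$, $u_o$ of class $\cC^\infty$, and the local data are enlarged in one of the following ways:
\begin{itemize}[leftmargin=22pt]
\item[(a)] by any finite number of further derivatives of $y_o$ and $u_o$;
\item[(b)] provided that $m>n^2k$, by any finite number of further derivatives of $y_o$ and $f$.
\end{itemize}
\end{theo}

Here are some special cases of Theorem \ref{main}, all in the sense of Definition \ref{defMP}.
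\begin{itemize}[leftmargin=15pt]
\item[--] Let $n,k\ge2$. Then $r=k-1$ forces $N\ge n$, and $N=n$ forces $r\ge k-1$. So the pair of numbers in \cite{CGS2} is optimal in both directions.
\item[--] For $n=1$ and $k\ge2$ that pair is not optimal: exactly one derivative can be saved.
\item[--] Partial reduction of the order, the device indicated in \cite[Remark 1.2]{CGS2}, gives $n\lceil k/(r+1)\rceil$ variables, never fewer than $n$. The true minimum is $\lceil(nk-1)/(r+1)\rceil$. It equals $1$ precisely when $r\ge nk-2$.
\item[--] Let $k=1$, $r=0$ and $n\ge2$. The classical PMP can be restated with $n-1$ variables and continuous terminal conditions if and only if $n=2$, $4$ or $8$.
\end{itemize}

\begin{rem}
In \cite{CGS2} the analogue of \eqref{higher} is written with an operator $D/Dt$ that does not differentiate the control. The two equations agree when the matrices $\p f/\p x^{(j)}$, $j\ge1$, are independent of $u$. Our comparisons refer to \eqref{higher}, with the terminal and junction conditions inherited from \eqref{adjoint}. The distinction matters: by Theorem \ref{separate}(b), if $n,k\ge2$ and $m>n^2k$, a principle with $n$ variables must involve derivatives of the control of order at least $k-1$. No result of \cite{CGS1,CGS2} is used in our proofs.
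\end{rem}

The reduction of a linear system to one scalar equation is an old subject. Over differential fields it is the cyclic vector lemma; see \cite{Ka}, and \cite{BCP} for its history. Sergeev \cite{Se} proved that every bounded linear system is Lyapunov reducible to a scalar equation, by a transformation chosen for the given system. Our linear construction, Proposition \ref{linear}, is a variant of these results in which one formula serves the whole class and the derivatives are counted. Dropping the length of $\lambda$ is the idea behind the Pr\"ufer angle \cite{Pr}.

Our lower bound starts from the factorisation of an input-output kernel through the state, as in Kalman's realisation theory \cite{Kal}. The removal of input derivatives from a given nonlinear system is studied in \cite{DR}. Our borderline construction uses averaging and persistent excitation, as in adaptive control \cite{SB}. To our knowledge, the two lower bounds and their attainment in the borderline case are new.

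Preliminaries are collected in \S\ref{prel}, and the principles are constructed in \S\ref{constructions}. Two lemmas for the lower bounds are given in \S\ref{twolemmas}. The theorems are proved in \S\ref{proofs}, with two technical steps postponed to \S\ref{postponed}. Open questions are listed in \S\ref{open}.

\section{Preliminaries}\label{prel}

\subsection{Notational issues}
Vectors are columns, $|\cdot|$ is the Euclidean or operator norm, and ``smooth'' means $\cC^\infty$. We denote by $\bS$ the unit sphere of $\bR^d$ and by $\bM$ the space of $n\times d$ matrices. Put
\[
S(y_0,\dots,y_{k-1}):=(y_1,\dots,y_{k-1},0),\qquad Bv:=(0,\dots,0,v).
\]
Then \eqref{constraint} and \eqref{adjoint} read
\begin{equation}\label{matrixform}
\dot y=Sy+Bf,\qquad\dot\lambda=-(S+BA)^\top\lambda,\qquad p=B^\top\lambda.
\end{equation}
We write $\bA:=(A,A^{(1)},\dots,A^{(r)})$, and use the same symbols for independent variables in $\bM^{r+1}$. By the chain rule, $\bA(t)$ is a polynomial function of $\gd(t)$. Finally, $\|A\|:=\max_{\ell\le r}\sup_t|A^{(\ell)}(t)|$.

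\subsection{Three facts on the adjoint system}
The following are immediate from \eqref{adjoint}.
\begin{itemize}[leftmargin=30pt]
\item[(F1)] If $p$ vanishes on an interval, so do $\lambda_{k-2},\dots,\lambda_0$. Hence $\{t:p(t)\ne0\}$ is open and dense when $c\ne0$.
\item[(F2)] On an interval where $A=0$ we have $\lambda_{k-1-\ell}=(-1)^\ell p^{(\ell)}$. There, $\lambda\mapsto p$ is an isomorphism from the solutions onto the $\bR^n$-valued polynomials of degree $<k$.
\item[(F3)] Let $\Phi(t,s)$ be the matrix that sends $\lambda(s)$ to $\lambda(t)$ for every solution. If $A$ is replaced by $A+\ve\delta$ and $\lambda(t_1)$ is kept fixed, then
\[
\frac{\p\lambda(t)}{\p\ve}\Big|_{\ve=0}=\int_t^{t_1}\Phi(t,s)\,\delta(s)^\top p(s)\,ds.
\]
\end{itemize}

\subsection{Trigonometric curves}\label{trig}
Consider the functions $\cos j\tau$, $\sin j\tau$ with $1\le j\le\nu/2$, together with the constant $1$ if $\nu$ is odd. They form a fundamental system of a linear equation of order $\nu$ with constant coefficients. They are therefore the components of a periodic curve in $\bR^\nu$ whose Wronskian never vanishes.

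Given a decomposition $\bR^{\nu_1}\oplus\dots\oplus\bR^{\nu_N}$, let $\Gamma_i(\tau)$ be this curve in the $i$-th summand. The vectors $\Gamma_i^{(\ell)}(\tau)$, $\ell<\nu_i$, form a basis for every $\tau$. By periodicity there is $\ve_o>0$ such that
\begin{equation}\label{frame}
\sum_{i=1}^N\sum_{\ell<\nu_i}\la\Gamma_i^{(\ell)}(\tau),\xi\ra^2\ge\ve_o^2|\xi|^2\qquad\text{for all }\tau\text{ and }\xi.
\end{equation}

\subsection{Elimination of variables}
Let $Y(t,\sigma,A)$ be a vector field on a manifold $\Sigma$, smooth in $(t,\sigma,A)\in\bR\times\Sigma\times\bM$. The associated total derivative is
\[
\cD:=\frac{\p}{\p t}+Y+\sum_{\ell\ge0}A^{(\ell+1)}\cdot\frac{\p}{\p A^{(\ell)}}.
\]

\begin{lem}\label{elim}
Let $h_1,\dots,h_N:\bR\times\Sigma\to\bR$ and $\varpi:\Sigma\to\bR^n$ be smooth, let $\sigma_T:\bR^d\setminus\{0\}\to\Sigma$ be any map, and let $\nu_1+\dots+\nu_N=\dim\Sigma$. Assume that:
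\begin{itemize}[leftmargin=30pt]
\item[(E1)] the functions $\cD^\ell h_i$, $\ell\le\nu_i$, depend only on $(t,\sigma,\bA)$;
\item[(E2)] if $|A^{(\ell)}|<R+1$ for all $\ell\le r$, the map $\sigma\mapsto\cZ(t,\sigma,\bA):=(\cD^\ell h_i)_{\ell<\nu_i}$ is an injective immersion for each $t$;
\item[(E3)] for each process in $\cP(r,R)$, the solution of $\dot\sigma=Y(t,\sigma,A(t))$, $\sigma(T)=\sigma_T(c)$, exists on $[0,T]$, and $\varpi(\sigma(t))$ is a positive multiple of $p(t)$.
\end{itemize}
Then $\cP(r,R)$ has an exact maximum principle with $N$ auxiliary variables. Its map $\zeta$ is smooth if $\sigma_T$ is smooth.
\end{lem}

\begin{proof}
By (E2), $(t,\sigma,\bA)\mapsto(t,\cZ,\bA)$ is a diffeomorphism onto an open set. Write its inverse as $\sigma=\varsigma(t,Z,\bA)$ and set
\begin{gather*}
G_i:=(\cD^{\nu_i}h_i)(t,\varsigma,\bA),\qquad P:=\varpi\circ\varsigma,\qquad\zeta:=\cZ(T,\sigma_T(c),\bA(T)),\\
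J:=\cZ\big(t,\varsigma(t,Z(t^+),\bA(t^+)),\bA(t^-)\big).
\end{gather*}
For $\ell<\nu_i$ the function $\cD^\ell h_i$ is independent of $A^{(r)}$, since otherwise $\cD^{\ell+1}h_i$ would contain $A^{(r+1)}$. So, wherever $A(t)$ is $\cC^r$, the function $z_i(t):=h_i(t,\sigma(t))$ has the derivatives $\cD^\ell h_i$ up to order $\nu_i$. This gives (i). Exactness is (E3). Conditions (ii) and (iii) then follow from (F1) and the classical PMP.
\end{proof}

If $\Sigma$ is a vector space and $Y$, $h_i$ are linear in $\sigma$, the resulting equations are linear.

\section{Maximum principles with few auxiliary variables}\label{constructions}

\subsection{Two linear constructions}

\begin{prop}\label{linear}
If $N(r+1)\ge d$, then $\cP(r,R)$ has an exact maximum principle with $N$ auxiliary variables, linear equations and smooth $\zeta$.
\end{prop}

\begin{proof}
Superfluous variables can be given the equation $\dot z=0$. So we may assume that $d=\nu_1+\dots+\nu_N$ with $1\le\nu_i\le r+1$. Take $\Sigma=\bR^d$, $\sigma=\lambda$, $\sigma_T(c)=c$, $\varpi=B^\top$, the vector field given by \eqref{matrixform}, and
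\[
h_i:=\la\Gamma_i(\mu t),\lambda\ra,\qquad\mu\ge1.
\]
By induction,
\[
\cD^\ell h_i=\mu^\ell\big\la\Gamma_i^{(\ell)}(\mu t)+\mu^{-1}e_{i\ell},\lambda\big\ra,
\]
where $e_{i\ell}$ is a polynomial in $\mu^{-1},A,\dots,A^{(\ell-1)}$ whose coefficients are trigonometric polynomials in $\mu t$. This gives (E1). By \eqref{frame}, it gives (E2) for $\mu$ large in terms of $R$. Condition (E3) is clear, so Lemma \ref{elim} applies.
\end{proof}

\begin{prop}\label{scalar}
The same conclusion holds if $n=1$ and $N(r+1)=k-1$. In this case the principle does not depend on $R$.
\end{prop}

\begin{proof}
The curve $\sigma(t):=\exp\big(-\int_t^TA_{k-1}\big)\lambda(t)$ in $\Sigma=\bR^k$ satisfies
\[
\dot\sigma_j=-\sigma_{j-1}-A_j\sigma_{k-1}+A_{k-1}\sigma_j,\qquad\sigma_{-1}:=0,\qquad\sigma(T)=c.
\]
This defines $Y$, and (E3) holds with $\varpi=\sigma_{k-1}$. Note that the last equation, $\dot\sigma_{k-1}=-\sigma_{k-2}$, does not contain $A$.

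Take $\nu_1=r+2$ and $\nu_i=r+1$ for $i\ge2$. Put $h_i:=\sigma_{j_i}$, where $j_1=k-1$ and $j_{i+1}=j_i-\nu_i$. Then $\cD^\ell h_i$ contains derivatives of $A$ of order at most $\ell-1$, and at most $\ell-2$ if $i=1$. This is (E1). For $\ell<\nu_i$, the function $\cD^\ell h_i$ equals $(-1)^\ell\sigma_{j_i-\ell}$ plus a linear combination of the $\sigma_j$ with $j>j_i-\ell$. Hence $\cZ$ is triangular and invertible for every $\bA$, which gives (E2).
\end{proof}

For $k=2$ this is the equation $\ddot z=A_1\dot z+A_0z$, which replaces $\ddot p=A_0p-\frac{d}{dt}(A_1p)$. For any $n$, the same triangular elimination can be applied to \eqref{adjoint} in groups of at most $r+1$ blocks. It gives the $n\lceil k/(r+1)\rceil$ variables mentioned in the Introduction.

\subsection{The borderline case}
To save one dimension we keep only the direction $\theta:=\lambda/|\lambda|$. It satisfies
\begin{equation}\label{theta}
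\dot\theta=-(I-\theta\theta^\top)(S+BA)^\top\theta,\qquad|\dot\theta|\le L:=1+R.
\end{equation}
Since no chart covers $\bS$, we use a moving chart $\theta\mapsto\eta^\top\theta$, where $\eta$ is an approximate frame of $\theta^\perp$. The frame will be stored in the lower derivatives of $z_1$, so that it costs neither variables nor derivatives of $A$.

\begin{prop}\label{border}
If $N(r+1)=d-1$, then $\cP(r,R)$ has an exact maximum principle with $N$ auxiliary variables. If $d\in\{2,4,8\}$, its map $\zeta$ can be taken smooth.
\end{prop}

\begin{proof}
\emph{The manifold.} Identify the $d\times(d-1)$ matrices $\eta$ with $\bR^q$, $q:=d(d-1)$, with the standard scalar product. Let
\begin{equation}\label{Sigma}
\Sigma:=\big\{(\theta,\eta)\in\bS\times\bR^q:\ |\eta^\top\eta-I|<\tfrac12,\ \ |\eta^\top\theta|<\tfrac14,\ \ \det(\theta,\eta)>0\big\}.
\end{equation}
Under the first inequality, $\eta$ has rank $d-1$ and $|w|\le\sqrt2\,|\eta^\top w|$ for $w$ in its range. Under the first two, the orthogonal projection $w$ of $\theta$ on that range has $|w|<\sqrt2/4$, and so $\det(\theta,\eta)\ne0$. The third inequality then says that $\theta=w+\sqrt{1-|w|^2}\,\mathsf n$, where $\mathsf n$ is the unit normal to the range with $\det(\mathsf n,\eta)>0$. The square root is $1$-Lipschitz for $|w|<\sqrt2/4$. Therefore
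\begin{equation}\label{chart}
|\theta-\theta'|\le2\,|\eta^\top(\theta-\theta')|\qquad\text{if }(\theta,\eta),(\theta',\eta)\in\Sigma.
\end{equation}

\emph{The vector field.} Let $\Gamma_1,\dots,\Gamma_N$ be the curves of \S\ref{trig} for $\bR^{d-1}=(\bR^{r+1})^N$. Their frequencies are smaller than $d$. Since $q$ is even, we may set
\[
b(\tau):=\sqrt2\,(\cos j\tau,\sin j\tau)_{d\le j<d+q/2}\in\bR^q.
\]
Over a period, $bb^\top$ has mean $I$ and $b\,\Gamma_1^\top$ has mean $0$. Put $\gamma:=8L\max\{1,TL\}$. For parameters $\kappa,\mu\ge1$ define
\[
V_i:=\kappa\la\Gamma_i(\mu t),\eta^\top\theta\ra+\delta_{i1}\,\gamma\la b(\mu t),\theta\theta^\top\eta\ra,\qquad1\le i\le N,
\]
where $\delta_{i1}$ is the Kronecker symbol. The field $Y$ is given by the equation in \eqref{theta} and by
\begin{equation}\label{eta}
\dot\eta=V_1\,b(\mu t).
\end{equation}

Let $\varpi:=B^\top\theta$. Let $\sigma_T(c)$ be any pair $(c/|c|,\eta)$ which, as a square matrix, belongs to $SO(d)$. If $d\in\{2,4,8\}$, identify $\bR^d$ with the complex numbers, the quaternions or the octonions, and take the matrix of right multiplication by $c/|c|$. This choice is smooth. Condition (E3) is a consequence of the following statement, proved in \S\ref{prooftracking}.

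\begin{sublemma}\label{tracking}
For each $\kappa$ there is $\mu_o$ such that, for all $\mu\ge\mu_o$ and all processes in $\cP(r,R)$, the solution of \eqref{theta}, \eqref{eta} with terminal value $\sigma_T(c)$ stays in $\Sigma$ on $[0,T]$.
\end{sublemma}

\emph{The auxiliary variables.} As in \S\ref{trig}, the vectors $b,b',\dots,b^{(q-1)}$ form a basis. Define $g(\tau)\in\bR^q$ by
\[
\la g,b^{(\ell)}\ra=0\quad(\ell\le q-2),\qquad\la g,b^{(q-1)}\ra=(-1)^{q-1}.
\]
Differentiation shows that $\la g^{(j)},b^{(\ell)}\ra$ equals $0$ for $j+\ell\le q-2$ and $(-1)^\ell$ for $j+\ell=q-1$. In particular, $g,g',\dots,g^{(q-1)}$ also form a basis. Set
\[
h_1:=\la g(\mu t),\eta\ra,\quad\nu_1:=q+r+1,\qquad h_i:=V_i,\quad\nu_i:=r+1\quad(i\ge2).
\]
The orders add up to $q+d-1=\dim\Sigma$. By \eqref{eta},
\[
\cD^\ell h_1=\mu^\ell\la g^{(\ell)}(\mu t),\eta\ra\quad(\ell<q),\qquad
\cD^qh_1=\mu^q\la g^{(q)}(\mu t),\eta\ra+\mu^{q-1}V_1.
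\]
Hence $\cD^{q+\ell}h_1-\mu^{q-1}\cD^\ell V_1$ is a linear combination of the entries of $\eta$ and of the $\cD^jV_1$, $j<\ell$, with coefficients depending only on $t$. Since $\cD^\ell V_i$ contains derivatives of $A$ of order at most $\ell-1$, condition (E1) holds. Moreover, for each $t$ the map $\cZ$ differs by an invertible linear transformation from
\[
(\theta,\eta)\mapsto(\eta,\cV),\qquad\cV:=(\mu^{-\ell}\cD^\ell V_i)_{1\le i\le N,\ 0\le\ell\le r}.
\]

It remains to check (E2) for this map. We have
\[
\mu^{-\ell}\cD^\ell V_i=\kappa\la\Gamma_i^{(\ell)}(\mu t),\eta^\top\theta\ra+\delta_{i1}\gamma\la b^{(\ell)}(\mu t),\theta\theta^\top\eta\ra+\mu^{-1}e_{i\ell},
\]
where $e_{i\ell}$ is a polynomial in $\theta,\eta,\bA,\kappa,\mu^{-1}$ whose coefficients are trigonometric polynomials in $\mu t$. Fix $t$ and $\bA$ as in (E2). For $(\theta,\eta),(\theta',\eta)\in\Sigma$, \eqref{frame} and \eqref{chart} give
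\[
|\cV(\theta,\eta)-\cV(\theta',\eta)|\ge\Big(\frac{\kappa\ve_o}2-C_1-\frac{C_2(\kappa)}\mu\Big)|\theta-\theta'|.
\]
Here $C_1$ and $C_2(\kappa)$ are independent of $\mu,t,\bA$ and of the points, and $C_1$ is also independent of $\kappa$. Choose $\kappa\ge1$ with $\kappa\ve_o/2\ge C_1+2$, and then $\mu\ge\max\{1,\mu_o,C_2(\kappa)\}$. The factor in brackets is at least $1$. So (E2) holds and Lemma \ref{elim} applies.
\end{proof}

\section{Two lemmas for the lower bounds}\label{twolemmas}

From now on a maximum principle with $N$ auxiliary variables is given, either as in Definition \ref{defMP} or in one of the two wider senses of Theorem \ref{separate}.

A \emph{test pair} $(c,A)$ consists of a vector $c\ne0$ and a smooth curve $A$ in $\bM$, compactly supported in $(0,T)$, with $\|A\|<R$. It determines $\lambda$ and $p$ through \eqref{adjoint}. The first lemma says that a valid necessary condition has to compute the direction of $p$ from $c$ and $\bA$ alone.

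\begin{lem}\label{align}
There are smooth maps $G,P$ on an open set of triples $(t,Z,\bA)$, and a map $c\mapsto\zeta(c)$, such that for every test pair:
\begin{itemize}[leftmargin=22pt]
\item[(1)] the solution of $z_i^{(\nu_i)}=G_i(t,Z,\bA(t))$, $Z(T)=\zeta(c)$, exists on $[0,T]$;
\item[(2)] $P(t):=P(t,Z(t),\bA(t))$ is non-zero on an open dense set;
\item[(3)] $P(t)/|P(t)|=p(t)/|p(t)|$ at each $t\in(0,T)$ where both vectors are non-zero.
\end{itemize}
If the principle has continuous terminal conditions, then $\zeta$ is continuous.
\end{lem}

\begin{proof}
Fix a smooth $\varphi:\bR\to[0,1]$ that vanishes near $0$ and has $\varphi(1)=1$. Let $v\in\bR^n$ and let $\chi(t)\ge0$ be smooth. In the problems below $y(0)=0$ and $\sC(y)=-\la c,y\ra$. Unused coordinates of $\bR^m$ are set to $0$ in $K$.

Under Definition \ref{defMP} or Theorem \ref{separate}(a), take
\begin{equation}\label{familya}
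u=w\in[0,1],\qquad f=A(t)y+\chi(t)\varphi(w)v,\qquad u_o=0.
\end{equation}
Under Theorem \ref{separate}(b), take $u=(U,w)\in\bM\times[0,1]$ with $|U|\le R$, and
\begin{equation}\label{familyb}
f=\big(A(t)+\psi(U-A(t))\big)y+\chi(t)\varphi(w)v,\qquad u_o(t)=(A(t),0).
\end{equation}
Here $\psi:\bM\to\bM$ is smooth, equals the identity near $0$, and satisfies $|\psi|\le\ve$.

In both cases $y_o=0$ and the process belongs to $\cP(r,R)$, with the given $c$ and $A$. Near the points $(t,0,u_o(t))$ we have $f=A(t)y$ in \eqref{familya} and $f=Uy$ in \eqref{familyb}. So the local data, enlarged as allowed, are a fixed affine function of $(t,\bA(t))$, independent of $v,\chi,\psi$. Also, $\gd(T)$ is the same for all test pairs. Substituting these data in the maps of the principle gives $G,P,\zeta$ with (1) and (2).

To prove (3), fix $t_o\in(0,T)$ and $v$ with $\la p(t_o),v\ra<0$. Choose $\chi$ with $\chi(t_o)>0$ and with compact support in $\{t\in(0,T):\la p(t),v\ra<0\}$. For an arbitrary control $u$, let $A^u(t)$ be the coefficient of $y$ in $f$, and let $\lambda^u,p^u$ be the corresponding solution of \eqref{adjoint}. Differentiating $\la\lambda^u,y\ra$, we get
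\[
\sC(y(T))=-\int_0^T\chi(t)\varphi(w(t))\la p^u(t),v\ra\,dt.
\]
In \eqref{familya}, $p^u=p$. In \eqref{familyb}, $|A^u-A|\le\ve$, so for $\ve$ small Gronwall's lemma gives $\la p^u,v\ra<0$ on the support of $\chi$, for all $u$. In both cases every cost is non-negative, and $u_o$ is optimal.

Condition (iii), tested at a point of $K$ with $w=1$, gives $\chi(t)\la P(t),v\ra\le0$ almost everywhere. By continuity $\la P(t_o),v\ra\le0$. This holds for every $v$ with $\la p(t_o),v\ra<0$, and $P(t_o)$ does not depend on $v$. Hence $P(t_o)$ is a non-negative multiple of $p(t_o)$ whenever $p(t_o)\ne0$.
\end{proof}

Put $a:=T/2$. Let $\cB$ be the set of the $A\in\cC_c^\infty((a,T),\bM)$ with $\|A\|<R$. For $c\ne0$ and $A\in\cB$ define
\[
E(c,A):=Z(a)\in\bR^M,\qquad\Theta(c,A):=\frac{\lambda(a)}{|\lambda(a)|}\in\bS.
\]
These maps are smooth in $A$, by which we always mean smooth on each finite-dimensional subspace. Their differentials in $A$ are denoted by $dE$ and $d\Theta$. They are linear maps on $\cC_c^\infty((a,T),\bM)$.

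The second lemma says that, however large $M$ is, the variations of $A$ at one instant act on $Z(a)$ through a space of dimension $N(r+1)$.

\begin{lem}\label{factor}
For $c\ne0$, $A\in\cB$ and $s\in(a,T)$ there are linear maps
\[
X:\bR^{N(r+1)}\to\bR^M,\qquad Q_1,\dots,Q_n:\bR^d\to\bR^{N(r+1)},
\]
with the following property. If a linear map $F:\bR^M\to T_\Theta\bS$ satisfies $d\Theta=F\circ dE$ at $(c,A)$, then
\begin{equation}\label{key}
FXQ_iw=p_i(s)\,w\qquad\text{for all }w\in T_\Theta\bS,\ 1\le i\le n.
\end{equation}
The maps $X,Q_i$ do not depend on $F$. They are smooth in $A$, and continuous in $c$ if $\zeta$ is.
\end{lem}

\begin{proof}
In first order form the auxiliary equations are $\dot Z=\mathsf SZ+\mathsf B\,G(t,Z,\bA)$, with constant matrices $\mathsf S$ and $\mathsf B$, the second of size $M\times N$. Let $\Psi(s)$ be the propagator from time $s$ to time $a$ of the linearised equation. Let $G^\ell(s):\bM\to\bR^N$ be the derivative of $G$ with respect to $A^{(\ell)}$ along the solution. Both are smooth in $s$. Since $Z(T)$ does not vary,
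\[
dE[\delta]=-\int_a^T\Psi(s)\mathsf B\sum_{\ell=0}^rG^\ell(s)[\delta^{(\ell)}(s)]\,ds=\int_a^TX(s)H(s)[\delta(s)]\,ds.
\]
The second equality is an integration by parts, with
\[
X:=\big(\Psi\mathsf B,\Psi'\mathsf B,\dots,\Psi^{(r)}\mathsf B\big),\qquad
H:=\Big(-\sum_{\ell=j}^r(-1)^\ell\binom\ell j\frac{d^{\ell-j}G^\ell}{ds^{\ell-j}}\Big)_{0\le j\le r}.
\]
On the other hand, let $\Pi$ be the orthogonal projection onto $T_\Theta\bS$. By (F3),
\[
d\Theta[\delta]=\frac1{|\lambda(a)|}\int_a^T\Pi\,\Phi(a,s)\,\delta(s)^\top p(s)\,ds.
\]
If $d\Theta=F\circ dE$, the continuous kernels agree:
\[
FX(s)H(s)[\alpha]=|\lambda(a)|^{-1}\,\Pi\,\Phi(a,s)\,\alpha^\top p(s)\qquad\text{for all }\alpha\in\bM.
\]
Define $Q_iw:=H(s)[\alpha]$, where $\alpha$ has $i$-th row $|\lambda(a)|\,(\Phi(s,a)w)^\top$ and all other rows zero. This gives \eqref{key}. The last assertion follows from the smooth dependence of solutions on terminal values and parameters.
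\end{proof}

\section{The proofs of Theorems \ref{main} and \ref{separate}}\label{proofs}

All claims of existence are contained in Propositions \ref{linear}, \ref{scalar} and \ref{border}. We prove necessity in the setting of \S\ref{twolemmas}, which covers both theorems.

\subsection{The inequality $N(r+1)\ge d-1$}
By (F2) we can fix $c$ so that, for $A=0$, the first component $p_1$ is a polynomial of degree $k-1$ with $k-1$ simple zeros in $(0,a)$. For $k=1$ this means a non-zero constant. Let $\cB':=\{A\in\cB:\|A\|<R'\}$. If $R'>0$ is small, then for each $A\in\cB'$ the restriction of $p_1$ to $[0,a]$ is again a polynomial of this kind. We claim that, for $A,\wt A\in\cB'$,
\begin{equation}\label{determines}
E(c,A)=E(c,\wt A)\quad\Longrightarrow\quad\Theta(c,A)=\Theta(c,\wt A).
\end{equation}

Indeed, $A$ and $\wt A$ vanish on $[0,a]$. By uniqueness the two curves $Z(t)$ coincide there, and so do the two curves $P(t)$. By Lemma \ref{align} and (F1), $\wt p(t)=\rho(t)p(t)$ with $\rho(t)>0$ on a dense subset of $(0,a)$. Thus $p_1\wt p_1\ge0$ on $[0,a]$, and $\wt p_1$ vanishes at the $k-1$ simple zeros of $p_1$. It follows that $\wt p_1=\rho_op_1$ for a constant $\rho_o$, and that $\rho(t)=\rho_o$ on a dense set. So $\rho_o>0$ and $\wt p=\rho_op$ on $[0,a]$. By (F2), $\wt\lambda(a)=\rho_o\lambda(a)$, which proves \eqref{determines}.

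Choose $A_*\in\cB'$ where the rank of $dE$ takes its largest value $\varrho\le M$. Let $\delta_1,\dots,\delta_\varrho$ have independent images under $dE$ at $A_*$, and let $\delta_0$ be any element of its kernel. The map
\[
(x_0,\dots,x_\varrho)\mapsto E\Big(c,A_*+\sum_jx_j\delta_j\Big)
\]
has constant rank $\varrho$ near the origin. Its level set through the origin is therefore locally a smooth curve tangent to the $x_0$-axis. By \eqref{determines}, $\Theta$ is constant on this curve, so $d\Theta[\delta_0]=0$.

We have shown that $\ker dE\subset\ker d\Theta$ at $A_*$. Hence $d\Theta=F\circ dE$ there, for some linear map $F$. By (F1), choose $s\in(a,T)$ and $i$ with $p_i(s)\ne0$. Then \eqref{key} shows that $Q_i$ embeds $T_\Theta\bS$ in $\bR^{N(r+1)}$. Thus $N(r+1)\ge d-1$.

\subsection{The case of equality}
Assume now that $N(r+1)=d-1$, that $n\ge2$, and that $\zeta$ is continuous. We shall trivialise the tangent bundle of $\bS$. For this we need maps $F$ that depend continuously on $c$. They come from the next statement, proved in \S\ref{proofrecover}.

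\begin{sublemma}\label{recover}
Let $n\ge2$ and $c_o\in\bS$. There are open neighbourhoods $\cN_1\subset\bS$ of $\Theta(c_o,0)$ and $\cN_2\subset\bR^M$ of $E(c_o,0)$, and a smooth map $\Lambda:\cN_2\to\bS$, such that
\[
\Theta(c,A)=\Lambda(E(c,A))\qquad\text{whenever }\Theta(c,A)\in\cN_1\text{ and }E(c,A)\in\cN_2.
\]
\end{sublemma}

Fix $s\in(a,T)$. At each pair $(c,A)$ as in the sublemma we have $d\Theta=d\Lambda\circ dE$. Restrict the $Q_i$ to $T_\Theta\bS$ and put
\[
W(c,A):=d\Lambda_{E(c,A)}\circ X:\ \bR^{d-1}\to T_{\Theta(c,A)}\bS.
\]
Lemma \ref{factor} gives
\begin{equation}\label{two}
WQ_1=p_1(s)\,\mathrm{Id},\qquad WQ_2=p_2(s)\,\mathrm{Id}.
\end{equation}
Since $\zeta$ is continuous, $W(c,0)$ is defined and continuous for $c$ near $c_o$. We claim that it is invertible.

This is clear from \eqref{two} unless $p_1(s)=p_2(s)=0$. In that case we keep $c$ fixed and vary $A$. The differential of $A\mapsto\lambda(s)$ at $A=0$ is onto $\bR^d$. Indeed, by (F3), a vector $\xi$ orthogonal to its image satisfies $\la\xi,\Phi(s,t)\alpha^\top p(t)\ra=0$ for all $t\in(s,T)$ and $\alpha\in\bM$, and (F1) then gives $\xi=0$. So there is a two-dimensional subspace of curves $A$ on which $x_1:=p_1(s)$ and $x_2:=p_2(s)$ are local coordinates centred at $A=0$.

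In a local frame of $T\bS$, the maps $W,Q_1,Q_2$ are smooth square matrices depending on $(x_1,x_2)$, with $WQ_i=x_iI$. At the points $(0,x_2)$ with $x_2\ne0$, the second identity shows that $W$ is invertible, and the first then gives $Q_1=0$. By continuity $Q_1(0,0)=0$. Differentiating $WQ_1=x_1I$ at the origin, we obtain
\[
W(0,0)\,\frac{\p Q_1}{\p x_1}(0,0)=I.
\]
This proves the claim.

Next, $W(c,0)$ does not depend on the choice of $c_o$ and $\Lambda$. Where $p_1(s)\ne0$, it equals $p_1(s)Q_1^{-1}$ by \eqref{two}. Such $c$ are dense in $\bS$, because for $A=0$ the number $p_1(s)$ is a non-zero linear function of $c$. By continuity, the local definitions agree on their overlaps. We thus have a continuous family of isomorphisms
\[
W(c,0):\bR^{d-1}\to T_{\Theta(c,0)}\bS,\qquad c\in\bS.
\]
The map $c\mapsto\Theta(c,0)=\Phi(a,T)c/|\Phi(a,T)c|$ is a homeomorphism of $\bS$. Hence $T\bS$ is trivial.

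By the theorem of Bott--Milnor and Kervaire \cite{BM,Ke}, a sphere of positive dimension has trivial tangent bundle only in dimensions $1$, $3$ and $7$. So $d\in\{2,4,8\}$. This completes the proof of both theorems.\qed

\section{The proofs of Sublemmas \ref{tracking} and \ref{recover}}\label{postponed}

\subsection{The proof of Sublemma \ref{tracking}}\label{prooftracking}
By the mean values of $bb^\top$ and $b\,\Gamma_1^\top$, equation \eqref{eta} has the form
\[
\dot\eta=\gamma\,\theta\theta^\top\eta+\Omega(\mu t,\theta,\eta).
\]
Here $\Omega$ is polynomial in $\theta$, linear in $\eta$, and periodic with zero mean in its first argument. The solution exists on $[0,T]$, and $\eta$, $\dot\eta$, $\dot\theta$ are bounded independently of $\mu$ and of the process. Let $\Omega_1$ be a periodic primitive of $\Omega$ in the first argument, polynomial in $\theta$ and $\eta$. Then
\[
\int_t^T\Omega(\mu s,\theta,\eta)\,ds=\frac1\mu\Big[\Omega_1(\mu s,\theta,\eta)\Big]_t^T-\frac1\mu\int_t^T\big(\p_\theta\Omega_1\,\dot\theta+\p_\eta\Omega_1\,\dot\eta\big)\,ds=O(\mu^{-1}).
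\]
By Gronwall's lemma, $\eta-\bar\eta=O(\mu^{-1})$ uniformly in $t$ and in the process, where
\[
\dot{\bar\eta}=\gamma\,\theta\theta^\top\bar\eta,\qquad\bar\eta(T)=\eta(T).
\]

Put $\xi:=\bar\eta^\top\theta$. Then
\[
\frac d{dt}(\bar\eta^\top\bar\eta)=2\gamma\,\xi\xi^\top,\qquad\dot\xi=\gamma\xi+\bar\eta^\top\dot\theta,\qquad(\bar\eta^\top\bar\eta)(T)=I,\qquad\xi(T)=0.
\]
The first equation gives $\bar\eta^\top\bar\eta\le I$ for $t\le T$. Using the second equation and then the first again, we get
\[
|\xi(t)|\le L\int_t^Te^{-\gamma(s-t)}ds\le\frac L\gamma\le\frac18,\qquad
|\bar\eta^\top\bar\eta-I|\le\frac{2TL^2}\gamma\le\frac14.
\]
So, for $\mu$ large, $(\theta,\eta)$ satisfies the first two inequalities of \eqref{Sigma} on $[0,T]$. They imply $\det(\theta,\eta)\ne0$. As this determinant equals $1$ at $t=T$, it stays positive.\qed

\subsection{The proof of Sublemma \ref{recover}}\label{proofrecover}
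We recover $\Theta$ from $E$ by observing $P$ before the time $a$, for several continuations of $A$. Put $\theta_o:=\Theta(c_o,0)$ and $Z_o:=E(c_o,0)$.

Let $\beta\in\cC_c^\infty((0,a),\bM)$ with $\|\beta\|<R$, and let $t\in(0,a)$. Denote by $p^\beta(t;\xi)$ the value of $p(t)$ for the adjoint system with matrix $\beta$ and $\lambda(a)=\xi$. Denote by $P^\beta(t;Z)$ the value of $P(t)$ for the auxiliary system with matrix $\beta$ and value $Z$ at time $a$. By Lemma \ref{align} for the test pair $(c_o,\beta)$, the map $P^\beta(t;\cdot)$ is defined and smooth near $Z_o$.

Call $(\beta,t)$ \emph{admissible} if $p^\beta(t;\theta_o)$ and $P^\beta(t;Z_o)$ are both non-zero. For each $\beta$ this holds for a dense set of $t$. For an admissible pair, the maps
\[
o(\theta):=\frac{p^\beta(t;\theta)}{|p^\beta(t;\theta)|},\qquad O(Z):=\frac{P^\beta(t;Z)}{|P^\beta(t;Z)|}
\]
are smooth near $\theta_o$ and $Z_o$. If $A\in\cB$, then $(c,A+\beta)$ is a test pair, because the supports are disjoint. So Lemma \ref{align}(3) gives
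\begin{equation}\label{oO}
o(\Theta(c,A))=O(E(c,A))\qquad\text{whenever both sides are defined.}
\end{equation}

We claim that the differentials at $\theta_o$ of all these maps $o$ have no common non-zero null vector. Let $\xi\in T_{\theta_o}\bS$ be a common null vector. By density and continuity,
\begin{equation}\label{wedge}
p^\beta(t;\theta_o)\wedge p^\beta(t;\xi)=0\qquad\text{for all }\beta\text{ and }t.
\end{equation}
Write $p:=p^0(\cdot\,;\theta_o)$ and $\wt p:=p^0(\cdot\,;\xi)$. On an open interval $\mathcal I\subset(0,a)$ where $p\ne0$, we have $\wt p=\rho\,p$ for a continuous function $\rho$. Fix $t\in\mathcal I$ and differentiate \eqref{wedge} at $\beta=0$, in a direction $\delta$ supported in $\mathcal I\cap(t,a)$. By (F3),
\[
\int_{\mathcal I\cap(t,a)}\big(\rho(t)-\rho(s)\big)\,\big(B^\top\Phi(t,s)\,\delta(s)^\top p(s)\big)\wedge p(t)\,ds=0.
\]
Since $\delta$ is arbitrary, for all $s>t$ in $\mathcal I$ and all $\alpha\in\bM$,
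\[
\big(\rho(t)-\rho(s)\big)\,\big(B^\top\Phi(t,s)\,\alpha^\top p(s)\big)\wedge p(t)=0.
\]
As $\alpha$ varies, $B^\top\Phi(t,s)\alpha^\top p(s)$ takes every value in $\bR^n$. Because $n\ge2$, it can be chosen linearly independent of $p(t)$. Thus $\rho$ is constant. By (F2), $\xi=\rho\,\theta_o$, and $\xi\perp\theta_o$ gives $\xi=0$. This proves the claim.

Consequently, finitely many admissible pairs give a map $\mathbf o=(o_1,\dots,o_j)$ into $\bR^{nj}$ which is an immersion at $\theta_o$. It has a smooth local left inverse $\iota$, defined on a neighbourhood of $\mathbf o(\theta_o)$ in $\bR^{nj}$. Let $\mathbf O=(O_1,\dots,O_j)$ correspond to the same pairs. By \eqref{oO}, $\mathbf O(Z_o)=\mathbf o(\theta_o)$, and $\Lambda:=\iota\circ\mathbf O$ has the required property for small $\cN_1$ and $\cN_2$.\qed

\section{Suggested investigations}\label{open}

\subsection{Principles independent of the bound}
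The minimal numbers in Theorem \ref{main} do not depend on $R$, but the equations in Propositions \ref{linear} and \ref{border} do. One may ask for a single principle valid for every $R$. Our lower bounds apply to it a fortiori. By Proposition \ref{scalar} and the comment after it, the minimum with continuous terminal conditions is unchanged if $n=1$, and also if $r+1$ divides $k$ and $nk\notin\{2,4,8\}$. We do not know the general answer. In particular, we do not know whether one variable can suffice for all $R$ at once when $n\ge3$ and $r$ is large.

\subsection{The total order}
The linear principles constructed here have total order $M=nk$, apart from superfluous variables. The borderline principle has $M=(nk)^2-1$, and we made no attempt to lower this number. It would be interesting to find the least total order when $N(r+1)=nk-1$ and $n\ge2$. The first case of mechanical interest is $n=k=2$, where the quaternions allow one auxiliary variable with $r=2$ and smooth terminal conditions.

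\end{document}
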